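# Logarithmic Makespan Regret without Stochastic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler splits each of $T$ jobs among $N$ machines before seeing its cost on them, and its makespan is compared with that of the best static split. Polylogarithmic regret is known for i.i.d. losses with positive means, while the known bounds for adversarial losses are of order $\sqrt T$. We show that logarithmic regret does not require randomness: it suffices that the scheduler can anticipate the end of the workload. (1) For arbitrary losses in $[c,1]$, a deterministic scheduler has regret $O(c^{-1/2}\log T)$ for any number of machines, and this is tight in both $c$ and $T$. The guarantee extends to every random process whose conditional means are bounded below. (2) For arbitrary losses in $[0,1]$, if the static optimum is known to be at most $B$, then the best makespan that can be guaranteed is $B+(\frac18+o(1))\ln B$ for every $N\ge2$. Both upper bounds come from one barrier algorithm, and both lower bounds come from one martingale construction.

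## 1 Introduction

Online learning with global cost was introduced by Even-Dar, Kleinberg, Mannor and Mansour [5] as a model of load balancing under uncertainty. In each step a scheduler divides a job among $N$ machines, and only then learns how expensive the job was on each of them. The cost is the makespan, the largest accumulated load. The benchmark is the best division that stays fixed over time.

Two very different rates are known. For adversarial losses, [5] proved a regret bound of $O(\sqrt T\log N)$. Rakhlin, Sridharan and Tewari [11] improved it non-constructively to $O(\sqrt{T\log N})$, and algorithms with this bound were given by Liu, Hatano and Takimoto [9] and by Kwon [8]. For i.i.d. losses with means at least $p_{\min}>0$, Even-Dar, Mannor and Mansour [6] obtained $O(\log T\log\log T)$ when the distribution is known and $O(\log^2T\log\log T)$ when it is not. Their constants are as large as $p_{\min}^{-10}$, and their analysis needs the empirical losses of each phase to concentrate around the same vector. This leaves open whether the fast rate depends on independence and stationarity, which real workloads seldom have.

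We show that it depends on neither. The lower bound on the means, which looks like a technical condition in [6], is enough by itself. Call a loss sequence *$(c,b)$-persistent* if, for every $n$, each machine has total loss at least $c(n-b)$ in the last $n$ steps. We give a deterministic scheduler whose regret on every such sequence is
$$O\big(c^{-1/2}\log T+b^{1/3}\big),$$
with no dependence on $N$. We prove that both terms are necessary, already for two machines. The case $b=0$ covers an adaptive adversary with losses in $[c,1]$, and the opposite endpoint $b=T$ covers all sequences. Any process with conditional means at least $p$ is persistent with high probability, which gives expected regret $O(p^{-1/2}\log T+p^{-1/3}\log^{1/3}N)$. This improves the rates in $T$ of both fixed-horizon makespan bounds of [6], even for i.i.d. losses.

Our second result places no lower bound on the losses and does not use the horizon. Suppose that the workload fits, under some static allocation, on machines of capacity $B$. We show that an online scheduler that knows $B$ needs capacity
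$$B+\big(\tfrac18+o(1)\big)\ln B,$$
and that this much suffices, for every $N\geq 2$.

An informal calculation shows why randomness is not needed. Take two machines and loss vectors $(1,0)$ or $(0,1)$, encoded by $x_t=\pm1$. Let the scheduler play $(\frac{1+a_t}2,\frac{1-a_t}2)$. Four times the makespan equals $T+M+|X|$, where $X=\sum(a_t+x_t)$ is the imbalance and $M=\sum a_tx_t$ is the extra work caused by correcting it. With $\tau$ steps left, play $a_t=-X/(2\tau)$. To leading order, $M+X^2/(4\tau)$ then grows by $1/(4\tau)$ for either value of $x_t$, because an adversary who increases the imbalance also reduces the total work. These increments add up to $O(\log T)$.

This strategy tolerates an imbalance of order $\sqrt T$ in the middle of the run, so it suffers if the losses suddenly vanish. We show that this cannot be avoided: regret $R\ll T^{1/3}$ on sequences bounded away from zero forces regret $\Omega(\sqrt{T/R})$ on some other sequence. For fixed $c$, our scheduler has regret $O(\sqrt T)$ on all sequences and at all times, which is within a factor $\sqrt{\log T}$ of this limit.

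The idea of working off the imbalance over the remaining time is due to [6], who implement it with geometrically shrinking phases. We implement it with a potential function, in the tradition of [7]. The potential has the form of an optimized certainty equivalent [4], and its moving barrier is reminiscent of [3]. Knowledge of the optimum is a classical assumption in semi-online scheduling [2], where, unlike here, a job is seen before it is assigned. Fast rates for Blackwell approachability appear in [10, 12]. Those guarantees hold at every time, which Theorem 21 shows to be impossible here. Our lower bounds use martingale splitting, a device from repeated games with incomplete information [1].

## 2 Model

There are $N\ge2$ machines. In step $t$ the scheduler chooses a probability vector $\alpha_t$ and then observes $\ell_t\in[0,1]^N$. We use cumulative rather than average quantities. The total losses are $L_t=\sum_{j\le t}\ell_j$, and the scheduler's loads are $Y_t(i)=\sum_{j\le t}\alpha_j(i)\ell_j(i)$. Let $C^*(L)=\min_\alpha\max_i\alpha(i)L(i)$ and $OPT_t=C^*(L_t)$. The regret is
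$$R_t=\max\{\max_iY_t(i)-OPT_t,\ 0\}.$$

**Claim 1 ([5])** *For positive $L$ we have $C^*(L)=(\sum_i1/L(i))^{-1}$, attained by $\alpha(i)=C^*(L)/L(i)$.*

We consider two kinds of prior information. In the *known optimum* model the scheduler is given $B$, and the sequence may have any length as long as its optimum is at most $B$. In the *known horizon* model the scheduler is given $T\ge2$ and the two parameters of the following definition.

**Definition 2** *Let $c\in(0,1]$ and let $b\ge0$ be an integer. A sequence $\ell_1,\dots,\ell_T$ is $(c,b)$-**persistent** if $L_T(i)-L_t(i)\ge c(T-t-b)$ for all $i$ and all $0\le t\le T$.*

Our schedulers are deterministic, so the upper bounds hold against adaptive adversaries. The lower bounds hold for randomized schedulers, in expectation, on sequences fixed in advance. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript indicates otherwise. We write $x_+=\max\{x,0\}$.

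To avoid division by zero, put
$$\Lambda_t(i)=L_t(i)+1,\qquad C_t=C^*(\Lambda_t),\qquad w_t(i)=C_t/\Lambda_t(i).$$
Then $OPT_t\le C_t\le OPT_t+1$. When discussing a single step we drop the time index, write machines as subscripts, and mark values after the step by a prime. We set
$$\Delta=C'-C,\qquad \Delta_i=w_iw_i'\ell_i,\qquad \langle x\rangle=\sum_iw_ix_i .$$

**Claim 3** *In every step:*

*(a) $\Delta=\sum_i\Delta_i\in[0,1]$;*

*(b) $w_i'-w_i=(w_i\Delta-\Delta_i)/C$, and so $|w_i'-w_i|\le w_i/C$;*

*(c) $\sum_iw_i'^2\ell_i\le\Delta$.*

**Proof:** For (a), use $C'-C=CC'\sum_i(1/\Lambda_i-1/\Lambda_i')$. For (b), divide $w_i'(\Lambda_i+\ell_i)=C+\Delta$ by $\Lambda_i=C/w_i$. For (c), Cauchy–Schwarz gives $C\le\sum_iw_i'^2\Lambda_i=C'-\sum_iw_i'^2\ell_i$. ■

## 3 A Generic Barrier Algorithm

This section describes an algorithm $G$ with a tunable *radius* and bounds its makespan on every sequence. Sections 4 and 5 choose the radius.

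### 3.1 Overview

The algorithm keeps all loads under a ceiling and penalizes machines that approach it. The radius $r$ is the distance over which the penalty acts, so it measures the tolerated imbalance. Each machine is offered the share that, to first order, leaves the potential unchanged whatever its loss. When the loads are unequal, these shares tend to sum to more than one, and normalizing them yields a gain. We spend the gain on shrinking the radius. What remains is a second-order cost proportional to $\Delta/r^2$ per step. If $r^2$ is comparable to the future growth of the optimum, these costs sum to a logarithm.

### 3.2 The Algorithm

The first parameter is a number $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large absolute constant. Put $\varepsilon=\kappa^{-1/4}$, and let $t_0$ be the first time at which $C_t\ge\kappa^4$. The second parameter is a rule that computes a radius $r_t$ from $\ell_1,\dots,\ell_t$, for $t\ge t_0$.

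**Definition 4** *The radii are **admissible** if $\kappa^2\le r_t\le\sqrt{2\kappa C_t}$ and $|r_{t+1}-r_t|\le C_{t+1}-C_t$.*

Admissibility implies
$$r/C\le2\kappa/r\le2/\kappa.\tag{1}$$

**Warm-up.** In steps $1,\dots,t_0$, play $\alpha_i=(S-Y_i)/\Lambda_i$, where the number $S$ is chosen so that $\sum_i\alpha_i=1$.

**Main stage.** Let $\psi(y)=-\ln\sin y$ on $(0,\pi)$. The function $G_r(s)=\kappa\psi(s/r)-s$ is convex on $(0,\pi r)$, and we denote its minimizer by $s_r^*$. For $s>0$ put $g_r(s)=G_r(\min\{s,s^*_r\})$. This function is convex, differentiable and nonincreasing. It satisfies $g_r\ge-\pi r$, and $g_r\le G_r$ on $(0,\pi r)$. The potential is
$$\Phi=\min_{K>\max_iY_i}\Big[K+\sum_iw_i\,g_r(K-Y_i)\Big]-C.$$
The minimum is attained, since the bracket tends to infinity at both ends. Given a minimizer $K$, compute
$$s_i=\min\{K-Y_i,s_r^*\},\quad y_i=\frac{s_i}r,\quad v_i=\frac\kappa r\cot y_i,\quad z_i=r\Big(\frac\pi2-y_i\Big),\quad f_i=\kappa\psi(y_i).$$
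The algorithm plays $\alpha_i=w_ie_iu_i/Z$, where
$$u_i=\frac1{\max\{1+v_i,1/3\}},\qquad e_i=1+\frac{z_i+\min\{f_i,r\}-\langle z+f\rangle}{C},\qquad Z=\langle eu\rangle .$$
The factor $u_i$ moves work away from machines near the ceiling, and $e_i$ compensates for the change in $w$. A step requires one convex minimization in one variable.

### 3.3 Analysis of the Barrier Algorithm

We begin with the warm-up.

**Lemma 5** *The warm-up weights are nonnegative, and $\max_iY_t(i)\le10C_t\le10(\kappa^4+1)$ for $t\le t_0$.*

**Proof:** Let $J=\sum_i(S-Y_i)^2/\Lambda_i$. Initially $S=J=C=1/N$. Suppose that $\alpha\ge0$ in some step, and put $H=\sum_i\alpha_i^2\ell_i$. Then $S-Y_i'=\alpha_i(\Lambda_i-\ell_i)\ge0$, and solving for $S'$ gives $S'-S=2\sum_i\alpha_iw_i'\ell_i$. Thus $S'\ge S\ge \max_iY_i'$, so the next weights are nonnegative. By Claim 3(c), $S'-S\le2\sqrt{H\Delta}$.

The convex function $x\mapsto\sum_i(x-Y_i')^2/\Lambda_i'$ is at most $\sum_i\alpha_i^2(\Lambda_i-\ell_i)=J-H$ at $S$, and has derivative $2$ at $S'$. Hence $J'\le J-H+2(S'-S)$, and the values of $H$ up to time $t$ sum to at most $2S_t$. Cauchy–Schwarz now gives $S_t\le C_t+2\sqrt{2S_tC_t}$, so $S_t\le10C_t$. ■

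**Claim 6** *For $t\ge t_0$ we have $\max_iY_t(i)\le C_t+\pi r_t+\Phi_t$. Also $\Phi_{t_0}\le10(\kappa^4+1)$.*

**Proof:** The first statement follows from $K>\max_iY_i$ and $g_r\ge-\pi r$. For the second, take $K=\max_iY_i+\pi r/2$ and use Lemma 5. ■

It remains to bound the growth of $\Phi$. Fix a step of the main stage, and assume that the radii are admissible. Since $g_r'(K-Y_i)=-(1+v_i)$ and $K$ is a minimizer, we have $v_i\ge-1$ and $\langle v\rangle=0$. Define
$$\beta_i=u_i-1+v_i,\qquad \chi=\langle\beta\rangle=\langle u\rangle-1,\qquad W=\langle vz\rangle.$$
The quantity $\chi$ is the source of the gain described in the overview.

We have $\beta_i=v_i^2/(1+v_i)$ if $v_i\ge-2/3$, and $\beta_i=2+v_i$ otherwise. In both cases $\beta_i\ge v_i^2/(1+|v_i|)$. It follows that, for every $a>0$,
$$\min\{v_i^2,a|v_i|\}\le(1+a)\beta_i,\qquad |v_i|\le\beta_i+\min\{1,\sqrt{\beta_i}\}.\tag{2}$$
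Since $u_i\le 3$ and $\langle|v|\rangle=2\langle(-v)_+\rangle$, we also get
$$0\le\chi\le2,\qquad\langle|v|\rangle\le\min\{2,3\sqrt\chi\}.\tag{3}$$
Call machine $i$ *critical* if $v_i>\sqrt\kappa$. Write $\chi=\chi_0+\chi_1$, where $\chi_1$ is the sum of $w_i\beta_i$ over the critical machines.

The next claim shows, among other things, that the weights are valid.

**Claim 7** *The following estimates hold.*

*(a) $0\le W\le r\min\{\pi,5\sqrt\chi\}$, $\;W/C=O(\chi)$, and $\;\kappa W/r^2\le\chi_0/(1+\chi)+O(\chi/\kappa)$.*

*(b) $e_i=1+O(1/\kappa)$ and $Z=1+\chi-W/C+O(\chi/\kappa)=1+\chi+O(1/\kappa)$. In particular, $0<\alpha_i\le2w_iu_i$.*

**Proof:** (a) We have $z_i=r\arctan(rv_i/\kappa)$, which with (3) gives the first bound. Put $\omega=\kappa W/r^2$ and $a=2\kappa/r\le2/\kappa$. Then $\omega\le\langle\min\{v^2,a|v|\}\rangle$. Apply (2) to the noncritical machines and $v_i\le2\beta_i$ to the critical ones. This gives $\omega\le\chi_0+O(\chi/\kappa)$. Since also $\omega\le2a$,
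$$\omega=\frac{\omega}{1+\chi}+\frac{\omega\chi}{1+\chi}\le\frac{\chi_0}{1+\chi}+O(\chi/\kappa).$$
Finally, $W/C\le2\omega$ by admissibility.

(b) We have $|z_i|\le\pi r/2$ and $0\le f_i=\frac\kappa2\ln(1+r^2v_i^2/\kappa^2)\le r|v_i|$. So $e_i-1=O(r/C)=O(1/\kappa)$. Expand
$$Z=1+\chi+\langle(e-1)(1-v+\beta)\rangle.$$
By (2), $(f_i-r)_+\le r\beta_i$ and $|v_i|\min\{f_i,r\}\le2r\beta_i$. Therefore
$$\langle e-1\rangle=-\frac{\langle(f-r)_+\rangle}C=O(\chi/\kappa),\qquad\langle(e-1)v\rangle=\frac WC+O(\chi/\kappa).$$
Also $\langle(e-1)\beta\rangle=O(\chi/\kappa)$ and $W/C=O(1/\kappa)$. ■

We bound $\Phi'$ by evaluating the bracket at the ceiling $K+\eta$. Put
$$\eta=\frac{(1-\varepsilon)\Delta}{1+\chi},\qquad\zeta=r'-r,\qquad h_i=\eta-\alpha_i\ell_i-\zeta y_i,$$
$$\hat y_i=\frac{s_i+\eta-\alpha_i\ell_i}{r'}=y_i+\frac{h_i}{r'} .$$
Claim 3(b) gives $w_i^2\ell_i\le2\Delta_i$. Since $\alpha_i\le6w_i$ and $\eta,|\zeta|\le\Delta$, we obtain
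$$w_i\ell_i=O(\sqrt\Delta),\qquad h_i=O(\sqrt\Delta).\tag{4}$$
Error terms will be collected in
$$\mathcal E=\kappa^{-1/2}\Delta\,(\chi+\kappa/r^2),\qquad\text{which satisfies}\qquad\Delta\sqrt\chi/r\le\mathcal E.\tag{5}$$
The next two lemmas bound the Taylor remainders
$$Q_i=\kappa\big[\psi(\hat y_i)-\psi(y_i)-\psi'(y_i)(\hat y_i-y_i)\big].$$
Note that $\kappa\psi'(y_i)=-rv_i$ and $\psi''(y_i)=1/\sin^2y_i=1+r^2v_i^2/\kappa^2$.

**Lemma 8** *All $\hat y_i$ lie in $(0,\pi)$, and*
$$\sum_iw_i'Q_i\le\eta\chi_1+\frac\kappa{2r^2}\sum_iw_i'h_i^2+O(\mathcal E).$$

**Proof:** If $i$ is not critical, then $\sin y_i\ge\sqrt\kappa/(2r)$, while $|\hat y_i-y_i|=O(1/r)$. So the sine changes by a factor $1+O(\kappa^{-1/2})$ on the segment from $y_i$ to $\hat y_i$, and $\hat y_i\in(0,\pi)$. Using (4) and $v_i^2\le(1+\sqrt\kappa)\beta_i$,
$$Q_i=\big(1+O(\kappa^{-1/2})\big)\Big(\frac\kappa{2r^2}+\frac{v_i^2}{2\kappa}\Big)h_i^2\le\frac{\kappa h_i^2}{2r^2}+O\Big(\kappa^{-1/2}\Delta\Big(\beta_i+\frac\kappa{r^2}\Big)\Big).$$

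If $i$ is critical, then $y_i\le\pi/4$, and so $y_i\ge\frac12\tan y_i=\kappa/(2rv_i)$. Let $\tilde y_i=\hat y_i-\eta/r'$. Since $\alpha_iv_i\le2w_i$,
$$\frac{|\tilde y_i-y_i|}{y_i}\le\frac{\alpha_i\ell_i}{r'y_i}+\frac{|\zeta|}{r'}=O\Big(\frac{w_i\ell_i}\kappa+\frac\Delta r\Big)=O\Big(\frac{\sqrt\Delta}\kappa\Big).$$
Thus $0<\tilde y_i\le\hat y_i\le\pi/2$. As $\psi$ decreases on $(0,\pi/2]$,
$$\psi(\hat y_i)\le\psi(\tilde y_i)\le\psi(y_i)+\psi'(y_i)(\tilde y_i-y_i)+O(\Delta/\kappa^2).$$
It follows that $Q_i\le(r/r')v_i\eta+O(\Delta/\kappa)$. For a critical machine $\beta_i\ge1$ and $v_i\le(1+\kappa^{-1/2})\beta_i$, so $Q_i\le\eta\beta_i+O(\kappa^{-1/2}\Delta\beta_i)$.

Summing over the machines with $w_i'\le(1+1/C)w_i$ proves the lemma. ■

The constant $1/8$ originates in the following variance bound.

**Lemma 9** $\sum_iw_i'h_i^2\le\Delta/4+O(\varepsilon\Delta+\sqrt\chi\,\Delta+|\zeta|)$.

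**Proof:** Write $h_i=(\Delta-w_i\ell_i)+k_i$, where $k_i=(w_i-\alpha_i)\ell_i+(\eta-\Delta)-\zeta y_i$. Since $\sum_iw_i'w_i\ell_i=\Delta$ and $\Delta^2\ge\sum_i\Delta_i^2$,
$$\sum_iw_i'(\Delta-w_i\ell_i)^2=\sum_i\Delta_iw_i\ell_i-\Delta^2\le\sum_i\Delta_iw_i\ell_i(1-w_i')\le\Big(\frac14+\frac1C\Big)\Delta.$$
Next, $|u_i-1|\le3\min\{|v_i|,1\}=O(\sqrt{\beta_i})$. By Claim 7, $|\alpha_i-w_i|=O(w_i(\sqrt{\beta_i}+\chi+1/\kappa))$. Using $w_i\beta_i\le\chi$, we get
$$\sum_iw_i'(w_i-\alpha_i)^2\ell_i^2=O\Big(\sum_i\Delta_iw_i(\beta_i+\chi^2+\kappa^{-2})\Big)=O\big(\Delta(\chi+\varepsilon^2)\big).$$
Also $|\eta-\Delta|\le(\varepsilon+\chi)\Delta$. So the $L^2(w')$ norm of $k$ is $O(\sqrt\Delta(\varepsilon+\sqrt\chi)+|\zeta|)$. The triangle inequality finishes the proof. ■

We turn to the first-order terms.

**Lemma 10** *We have*
$$\Phi'-\Phi\le-\frac{\Delta\chi}{1+\chi}+\frac Wr\Big(\frac{r\Delta}C-\zeta\Big)+\sum_iw_i'Q_i+O(\mathcal E).$$

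**Proof:** Let $g_i=g_r(K-Y_i)=f_i+z_i-\pi r/2$. By Lemma 8, $K+\eta-Y_i'\ge r'\hat y_i>0$, so the ceiling $K+\eta$ is feasible after the step. Moreover,
$$g_{r'}(K+\eta-Y_i')\le G_{r'}(r'\hat y_i)=g_i-\eta+\alpha_i\ell_i-\frac r{r'}v_ih_i+Q_i.$$
By Claim 3 and the definition of $e_i$,
$$\sum_i(w_i'-w_i)g_i-\Delta=-\sum_i\Delta_i\Big(1+\frac{g_i-\langle g\rangle}C\Big)\le-\sum_i\Delta_ie_i.$$
Together these give
$$\Phi'-\Phi\le\sum_iw_i'\alpha_i\ell_i-\frac r{r'}\sum_iw_i'v_ih_i-\sum_i\Delta_ie_i+\sum_iw_i'Q_i.$$
Replacing $r/r'$ by $1$ costs $O(\Delta\langle|v|\rangle/r)$, which is $O(\mathcal E)$ by (3) and (5). The first two sums then become
$$\sum_iw_i'(1+v_i)\alpha_i\ell_i+\sum_iw_i'v_i(\zeta y_i-\eta).$$
Here the first sum is at most $\sum_i\Delta_ie_i/Z$, because $(1+v_i)u_i\le1$. In the second, replacing $w'$ by $w$ costs $O(\Delta\langle|v|\rangle/C)=O(\mathcal E)$. Since $\langle v\rangle=0$, it then equals $-\zeta W/r$. Finally, Claim 7 gives $1-Z=O(\chi)$ and
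$$\frac{1-Z}Z\sum_i\Delta_ie_i=\Delta\frac{-\chi+W/C}{1+\chi}+O(\Delta\chi/\kappa)\le-\frac{\Delta\chi}{1+\chi}+\frac{\Delta W}C+O(\mathcal E).\qquad■$$

The following theorem summarizes the analysis. The term $d$ is the price of changing the radius faster than the gain can pay for.

**Theorem 11** *Suppose that the radii are admissible up to time $t\ge t_0$. For each step of the main stage let*
$$d=\Big(\frac{r\Delta}C-\zeta-(1-\varepsilon)\frac{\kappa\Delta}r\Big)_+ .$$
*Then, on every loss sequence,*
$$\max_iY_t(i)\le C_t+\pi r_t+O(\kappa^4)+\sum\Big[\frac\kappa{r^2}\Big(\frac\Delta8+O(\varepsilon\Delta+|\zeta|)\Big)+\frac{38\,d^2}{\varepsilon\Delta}\Big],$$
*where the sum is over the steps $t_0+1,\dots,t$ with $\Delta>0$.*

**Proof:** A step with $\Delta=0$ changes nothing. In any other step, Claim 7(a) gives
$$\frac Wr\Big(\frac{r\Delta}C-\zeta\Big)\le(1-\varepsilon)\Delta\frac{\kappa W}{r^2}+\frac Wrd\le\eta\chi_0+5\sqrt\chi\,d+O(\mathcal E).$$
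Combine this with Lemmas 8, 9 and 10, noting that $\kappa\Delta\sqrt\chi/r^2\le\mathcal E$. We obtain
$$\Phi'-\Phi\le-\frac{\varepsilon\Delta\chi}{1+\chi}+5\sqrt\chi\,d+\frac\kappa{r^2}\Big(\frac\Delta8+O(\varepsilon\Delta+|\zeta|)\Big)+O(\mathcal E).$$
The first term is at most $-\varepsilon\Delta\chi/3$. Since $\kappa^{-1/2}=\varepsilon^2$, for large $\kappa_0$ the last term is at most $\frac16\varepsilon\Delta(\chi+\kappa/r^2)$. Now use $5\sqrt\chi\,d-\varepsilon\Delta\chi/6\le38d^2/(\varepsilon\Delta)$, sum over the steps, and apply Claim 6. ■

## 4 Known Horizon

We first treat individual sequences and then derive the consequence for random ones.

### 4.1 Persistent sequences

Let $P_t=1/C_t=\sum_i1/\Lambda_t(i)$ and $m_t=c(T-t-b)_+$. On a persistent sequence, $P$ will still decrease after time $t$ by at least
$$A_t=\sum_i\Big(\frac1{\Lambda_t(i)}-\frac1{\Lambda_t(i)+m_t}\Big).$$
Each term of $A_t$ is nonincreasing in $t$. The radius follows this guarantee, but it shrinks only as fast as losses actually arrive. Let $G^{\rm hor}$ be the generic algorithm with the following parameters.

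- Set $\kappa=\kappa_0$, $\theta=c^{-1/2}$ and $q=\kappa^2+\theta+b^{1/3}$.
- Set $D_{t_0}=A_{t_0}$ and $D_{t+1}=\max\{D_t-(P_t-P_{t+1}),\,A_{t+1}\}$.
- Set $\rho_t=\sqrt{q^2+\theta C_t^2D_t}$ and $r_t=\min\{\sqrt{C_t},\rho_t\}$.

**Theorem 12** *On every $(c,b)$-persistent sequence, and for any number of machines, $G^{\rm hor}$ has regret*
$$R_T=O\big(c^{-1/2}\log T+b^{1/3}\big).$$
*On every sequence, persistent or not, and for all $t\le T$, it has regret $R_t=O(\sqrt{OPT_t}+c^{-1/2}\log T+b^{1/3})$.*

The next three lemmas hold for all sequences. By induction, $A_t\le D_t\le P_t$ and $D_t$ is nonincreasing.

**Lemma 13** *The radii are admissible, and $d\le(\rho-\rho')_+\le\theta\Delta/\rho$.*

**Proof:** Clearly $\kappa^2\le r\le\sqrt C$. We have
$$-\Delta\le-C^2(P-P')\le C'^2D'-C^2D\le(C'^2-C^2)/C'\le2\Delta.$$
Since $\rho,\rho'\ge\theta$, this gives $|\rho'-\rho|\le\Delta$ and $\rho-\rho'\le\theta\Delta/\rho$. Also $0\le\sqrt{C'}-\sqrt C\le\Delta$. Hence $|\zeta|\le\Delta$ and $-\zeta\le(\rho-\rho')_+$. Finally, $r\Delta/C\le\Delta/r\le(1-\varepsilon)\kappa\Delta/r$, so $d\le(-\zeta)_+$. ■

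**Lemma 14** $\sum d^2/\Delta\le\theta\ln(T+1)$.

**Proof:** The ratio $\rho/C=\sqrt{q^2/C^2+\theta D}$ is nonincreasing, and $C$ is nondecreasing. By Lemma 13,
$$\frac{d^2}\Delta\le\theta\frac{(\rho-\rho')_+}\rho\le\theta\ln\frac{\rho/C}{\rho'/C'}.$$
The sum telescopes. The ratio starts at a value of at most $q$, because $\rho^2\le q^2(1+C)$. It always stays at least $q/(T+1)$. ■

**Lemma 15** $\sum\Delta/r^2=O(\theta\log T+b^{1/3})$.

**Proof:** Since $\sum\Delta/C=O(\log T)$, it is enough to bound $\sum\Delta/\rho^2$. At most $b$ steps begin with $m=0$, and they contribute at most $b/q^2\le b^{1/3}$.

Consider a step that begins with $m>0$, and a term $\ell_i/(\Lambda_i\Lambda_i')$ of $P-P'$. If $\Lambda_i\ge m$, this term is at most $2/m$ times the $i$-th term of $A$. If $\Lambda_i<m$, the $i$-th term of $A$ decreases by at least
$$\frac{\ell_i}{\Lambda_i\Lambda_i'}-\frac{\ell_i}{(\Lambda_i+m)(\Lambda_i'+m)}\ge\frac{\ell_i}{2\Lambda_i\Lambda_i'}.$$
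Thus $P-P'\le2A/m+2(A-A')$. Now $\Delta\le2C^2(P-P')$, $\rho^2\ge1+\theta C^2A$ and $C\le T+1$. Therefore
$$\frac\Delta{\rho^2}\le\frac4{\theta m}+\frac{4(A-A')}{A+(T+1)^{-2}}.$$
The first terms sum to $O(\theta\log T)$, because $1/(\theta c)=\theta$. The second terms sum to $O(\log T)$, because $A$ is nonincreasing and lies in $[0,1]$. ■

**Proof of Theorem 12:** During the warm-up, Lemma 5 applies. Afterwards, Theorem 11 and Lemmas 13–15 give
$$R_t\le\pi r_t+O(\theta\log T+b^{1/3}).$$
The second statement follows from $r_t\le\sqrt{OPT_t+1}$. On a persistent sequence $A_t\le P_t-P_T$ for every $t$, so $D_t\le P_t-P_T$ by induction. Hence $D_T=0$ and $r_T\le q$, which gives the first statement. ■

### 4.2 Stochastic environments

The following corollary allows any dependence across time and machines, including dependence on the scheduler's actions.

**Corollary 16** *Suppose that $\mathbb E[\ell_t(i)\mid\ell_1,\dots,\ell_{t-1}]\ge p>0$ for all $t$ and $i$. Run $G^{\rm hor}$ with $c=p/2$ and $b=\lceil\frac2p\ln\frac{8N}{p\delta}\rceil$. Then with probability at least $1-\delta$,*
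$$R_T=O\big(p^{-1/2}\log T+p^{-1/3}\log^{1/3}(N/\delta)\big).$$

**Proof:** On $[0,1]$ we have $e^{-\ell}\le1-\frac58\ell$. So the conditional mean of $e^{-\ell_t(i)}$ is at most $e^{-5p/8}$. By Markov's inequality, the last $n$ losses of machine $i$ sum to less than $p(n-b)/2$ with probability at most $e^{-pb/2-pn/8}$. Summing over $i$ and $n\ge1$, the sequence fails to be persistent with probability at most $(8N/p)e^{-pb/2}\le\delta$. Apply Theorem 12, using $(p^{-1}\ln(8/p))^{1/3}=O(p^{-1/2})$. ■

Taking $\delta=1/T$ gives the expected regret stated in the introduction. Unlike the scheduler of [6], ours takes a lower bound on the means as input. If none is available, one can supply $1/\ln\ln T$. For every fixed $N$ and $p>0$, the expected regret is then $O(\log T\sqrt{\log\log T})$ for all large $T$.

## 5 Known Optimum

Here the radius can be a function of the current optimum alone. For large $B$, let $G^{\rm opt}$ be the generic algorithm with the following parameters.

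- Set $\kappa=(\ln B)^{1/5}$ and $\bar B=B+1+\kappa^4$.
- Set $r_t^2=2\kappa(1-2\varepsilon)\,C_t(\bar B-C_t)/\bar B$.

**Theorem 17** *On every loss sequence, and at every time $t$ with $OPT_t\le B$, algorithm $G^{\rm opt}$ satisfies*
$$\max_iY_t(i)\le B+\tfrac18\ln B+O\big((\ln B)^{19/20}\big).$$

**Proof:** By Lemma 5 we may assume that $t\ge t_0$. Throughout the main stage both $C$ and $\bar B-C$ are at least $\kappa^4$, so $\kappa^2\le r\le\sqrt{2\kappa C}$. As a function of $C$, the radius has derivative at most $\kappa/r\le1/\kappa$ in absolute value. Thus $|\zeta|\le\Delta/\kappa$, and the radii are admissible.

Using $r\zeta=(r'^2-r^2-\zeta^2)/2$, we compute
$$\frac{r^2\Delta}C-r\zeta=\kappa\Delta(1-2\varepsilon)\Big(1+\frac\Delta{\bar B}\Big)+\frac{\zeta^2}2\le(1-\varepsilon)\kappa\Delta.$$
So $d=0$ in every step. The sum in Theorem 11 is therefore at most
$$\frac{1+O(\varepsilon)}{16}\sum\Big(\frac\Delta C+\frac\Delta{\bar B-C}\Big)\le\frac{1+O(\varepsilon)}8\ln\bar B.$$
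Finally, $C_t+\pi r_t\le C_t+\pi\sqrt{2\kappa(\bar B-C_t)}\le\bar B+\pi^2\kappa/2$. Substituting the value of $\kappa$ proves the theorem. ■

## 6 Lower Bounds

We construct random loss sequences that do not depend on the scheduler. A bound on the expectation over such a sequence gives the same bound for some fixed sequence. The notation in this section is independent of Section 3.

### 6.1 A martingale adversary

Let $N=2$. Write $\alpha_t=(\frac{1+a_t}2,\frac{1-a_t}2)$ and $\ell_t=s_t(\frac{1+x_t}2,\frac{1-x_t}2)$, where $s_t\in[0,1]$ and $|x_t|\le1$. Let $n_t$, $S_t$, $M_t$ and $X_t$ be the sums over $j\le t$ of $s_j$, $s_jx_j$, $s_ja_jx_j$ and $s_j(a_j+x_j)$, respectively. Expanding the loads and using Claim 1,
$$4\max_iY_t(i)=n_t+M_t+|X_t|,\qquad4\,OPT_t=n_t-S_t^2/n_t.\tag{6}$$

The adversary maintains a martingale $v_t\in[-1,1]$ with $v_0=0$. It fixes $\sigma>0$. In step $t$ it chooses $s_t$ and $\lambda_t$ from its own past coin flips, draws a fresh uniform sign $\xi_t$, and sets
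$$x_t=-v_{t-1}+\sigma\xi_t,\qquad v_t=v_{t-1}+\lambda_t\xi_t.$$
Between steps it may also *split*, that is, replace $v$ by a freshly drawn value with the same mean. In that case $v_{t-1}$ denotes the value after the split.

**Lemma 18** *For every scheduler, the conditional expected increase of $M+vX$ is $s_t(\sigma\lambda_t-v_{t-1}^2)$ in step $t$, and zero in a split.*

**Proof:** Condition on the past and on $a_t$, and drop the indices. The increase in a step is
$$sax+vs(a+x)+\lambda\xi\big(X+s(a+x)\big).$$
Its mean is $-sav+vs(a-v)+s\sigma\lambda$. A split leaves $M$ and $X$ unchanged. ■

By (6) we have $4R_T\ge M_T+v_TX_T$. So it suffices to make the expected sum of $s_t(\sigma\lambda_t-v_{t-1}^2)$ large, and the scheduler plays no part in this sum.

### 6.2 Known horizon

Fix $\sigma=1/4$. A *trial* of length $k$ and level $V\le1/4$ begins with a split. If $0<|v|<V$, then $v$ becomes $V\operatorname{sign}(v)$ with probability $|v|/V$, and $0$ otherwise. Other values of $v$ are left unchanged.

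- If now $v=0$, the trial is *active*. It consists of $k$ steps with $s=1$ and $\lambda=1/(4k)$.
- Otherwise it is *idle*. It consists of $k$ steps with $s=s_0$ and $\lambda=0$, where $s_0$ is specified below.

Trials preserve $|v|\le1/4$, so both losses of a step lie in $[s/4,3s/4]$. We always place the trials at the end of the horizon. The preceding steps have $s=1$ and $\lambda=v=0$, and contribute nothing.

**Claim 19** *An active trial increases $M+vX$ by at least $1/32$ in conditional expectation, and the value of $v$ at its end has second moment $1/(16k)$. A trial of level $V$ is idle with probability at most $\frac1{4V}\sum k'^{-1/2}$, where $k'$ ranges over the lengths of the earlier trials.*

**Proof:** The expected increase is $\sum_{j<k}(\sigma\lambda-j\lambda^2)\ge1/16-1/32$, and the second moment is $k\lambda^2$. Splits and idle trials preserve $\mathbb E|v|$, and an active trial raises it by at most $1/(4\sqrt k)$. A trial is idle only if $|v|\ge V$ after its split, so Markov's inequality applies. ■

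**Theorem 20** *Let $N=2$, $c\le2^{-10}$, $T\ge c^{-2}$ and $b\le T$. Every scheduler has expected regret $\Omega(c^{-1/2}\log T)$ on some sequence with all losses in $[c,1]$. It has expected regret $\Omega(c^{-1/2}\log T+b^{1/3})$ on some $(c,b)$-persistent sequence.*

**Proof:** Let $s_0=4c$, so that all losses are at least $c$, and let $m=\lfloor1/(32\sqrt c)\rfloor$. For each $j$ from $\lfloor\log_4(T/(2m))\rfloor$ down to $\lceil\log_2(4m)\rceil$, run $m$ trials of length $4^j$ and level $V_j=m2^{-j}\le 1/4$. These trials fit in $T$ steps. The number of values of $j$ is at least $\log_4(T/(128m^3))\ge\frac14\log_4T$.

By Claim 19, a trial with index $j$ is idle with probability at most $\frac m{4V_j}\sum_{j'\ge j}2^{-j'}\le\frac12$. The levels never decrease. So after the split of this trial, $|v|$ is $0$, $V_j$, or its value at the end of an earlier active trial. Hence
$$\mathbb Ev^2\le V_j^2+\frac m{16}\sum_{j'\ge j}4^{-j'}\le2V_j^2.$$
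By Lemma 18, each trial increases $\mathbb E[M+vX]$ by at least
$$\frac1{64}-4c\cdot4^j\cdot2V_j^2=\frac1{64}-8cm^2\ge\frac1{128}.$$
There are $\Omega(c^{-1/2}\log T)$ trials, which proves the first statement.

For the second statement it remains to prove a bound of $\Omega(b^{1/3})$ for $b\ge4$. Take $s_0=0$, and run $m$ trials of level $1/4$ and length $k\ge4m^2$. Once a trial is idle, all later trials are idle. Claim 19 therefore gives
$$\Pr[\text{some trial is idle}]\le m/\sqrt k\le1/2,\qquad\mathbb ER_T\ge m/256.\tag{7}$$
Choose $m=\lfloor(b/4)^{1/3}\rfloor$ and $k=4m^2$. The trials lie within the last $b$ steps, and all earlier losses are at least $1/4$. So the sequence is $(c,b)$-persistent. ■

Thus Theorem 12 is optimal among bounds that do not depend on $N$. The term $p^{-1/2}\log T$ in the expected regret is also optimal for the class of processes in Corollary 16. We make no optimality claim for the narrower i.i.d. class.

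The same construction shows what logarithmic regret costs on sequences that are not persistent.

**Theorem 21** *Let $N=2$ and $1\le R\le T^{1/3}/1000$. Suppose that a scheduler has $\mathbb ER_T\le R$ on all sequences with losses in $[1/4,3/4]$. Then $\mathbb ER_t=\Omega(\sqrt{T/R})$ at some time $t$ on one of these sequences. Equivalently, the scheduler has this regret at time $T$ when the losses after $t$ are replaced by zeros.*

**Proof:** Use the construction of (7) with $m=\lceil512R\rceil$ and $k=\lfloor T/m\rfloor\ge4m^2$. If no trial is idle, all losses are in $[1/4,3/4]$. Otherwise the sequence consists of such losses followed by zeros. Let $R'$ be the largest expected regret on an outcome of the second kind. Then $m/256\le R+(m/\sqrt k)R'$, so $R'\ge\sqrt k/512$. ■

### 6.3 Known optimum

Finally we show that the constant in Theorem 17 is exact. Half of it is paid early, while the optimal allocation is still uncertain. The other half is paid as the capacity runs out.

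**Theorem 22** *For every $N\ge2$ and every scheduler, there is a sequence with optimum at most $B$ on which the expected makespan is at least $B+(\frac18-o(1))\ln B$. The $o(1)$ term does not depend on $N$ or on the scheduler.*

**Proof:** First let $N=2$. Fix $\gamma\in(0,1/8]$ and let $B$ be large. Put $\sigma=1-2\gamma$, $k=\lceil\gamma^{-3}\rceil$, $t_1=\lfloor B\rfloor$ and $s_t=1$. Define
$$y_t=v_{\min\{t,t_1\}},\qquad H_t=t(1+y_t^2)+2y_tS_t,\qquad D_t=4B-H_t.$$
By (6), $H_t-4\,OPT_t=(S_t+ty_t)^2/t\ge0$. The adversary uses
$$\lambda_t=\begin{cases}0,&t\le k,\\-\sigma/(2t),&k<t\le t_1,\\ \sigma/(2D_{t-1}),&t>t_1.\end{cases}$$
The one exception is that once $|v|$ exceeds $\gamma$, the adversary *freezes* and uses $\lambda_t=0$ from then on. The sequence ends at the first time $\tau\ge t_1$ with $D_\tau\le k$.

We have $|\lambda_t|\le\gamma$, so $|v_t|\le2\gamma$ and $|x_t|\le1$. Also $2B\le D_{t_1}\le4B$. After time $t_1$ the value $y=y_t$ is constant, and each step lowers $D$ by
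$$1+y^2+2yx_t\in[\sigma^2,(1+2\gamma)^2]\subset[\tfrac12,2].$$
Thus $\tau$ is bounded and $0\le D_\tau\le k$. In particular, $OPT_\tau\le B$. Moreover $\sum\lambda_t^2=O(1/k)$, so by Doob's maximal inequality the adversary freezes with probability $O(1/(k\gamma^2))=O(\gamma)$.

Let $F_t=t+M_t+v_tX_t-H_t$. By (6),
$$4\max_iY_\tau(i)\ge4B-k+F_\tau.\tag{8}$$

For $t\le t_1$, the conditional expected increase of $H$ is $1-v_{t-1}^2+t\lambda_t^2+2\sigma\lambda_t$. By Lemma 18, that of $F$ is $-\sigma\lambda_t-t\lambda_t^2$. This equals $\sigma^2/(4t)$ when $\lambda_t\ne0$, and zero otherwise. Hence
$$\mathbb EF_{t_1}\ge\big(\tfrac14-O(\gamma)\big)\ln B-O_\gamma(1).$$

For $t>t_1$, the conditional expected increase of $H$ is $1+y^2-2yv_{t-1}$. So that of $F$ is $\sigma\lambda_t-(v_{t-1}-y)^2$. Let $\Sigma$ be the sum of $1/D_{t-1}$ over the steps $t_1<t\le\tau$ with $\lambda_t\ne0$. Then $\sum_{t_1<t\le\tau}\sigma\lambda_t=\sigma^2\Sigma/2$. To bound the negative terms, observe that
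$$\mathbb E\big[D_t(v_t-y)^2\mid\text{past}\big]\le(D_{t-1}-\sigma^2)\big((v_{t-1}-y)^2+\lambda_t^2\big).$$
The process $D_t(v_t-y)^2$ is zero at time $t_1$ and nonnegative at time $\tau$. Therefore
$$\mathbb E\sum_{t_1<t\le\tau}(v_{t-1}-y)^2\le\sigma^{-2}\,\mathbb E\sum_{t_1<t\le\tau}D_{t-1}\lambda_t^2=\tfrac14\mathbb E\Sigma.$$
If the adversary never freezes, comparison with an integral gives $\Sigma\ge(1+2\gamma)^{-2}\ln\frac{2B}{k+2}$. It follows that
$$\mathbb E[F_\tau-F_{t_1}]\ge\Big(\frac{\sigma^2}2-\frac14\Big)\mathbb E\Sigma\ge\big(\tfrac14-O(\gamma)\big)\ln B-O_\gamma(1).$$
Insert both estimates in (8). Since $\gamma$ can be arbitrarily small, the theorem follows for $N=2$.

Now let $N>2$, and suppose that a scheduler has expected makespan at most $K$ whenever the optimum is at most $B$. We simulate it on a two-machine sequence with optimum at most $B$. Machines $3,\dots,N$ have loss $1$ in every simulated step. After the scheduler chooses its allocation, we declare the step real with probability $\delta$. In a real step, machines $1$ and $2$ receive the next loss vector of the given sequence. In the other steps they receive zeros. The simulated sequence has optimum at most $B$.

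The expected total weight placed on machines $3,\dots,N$ is at most $NK$. So the expected weight placed on them in real steps is at most $\delta NK$. Moving that weight to machine $1$ yields a two-machine scheduler with expected makespan at most $K+\delta NK$. Letting $\delta\to0$ completes the proof. ■

Further steps can always be appended to raise the optimum to exactly $B$, and they cannot lower the makespan. Theorems 17 and 22 therefore also show that the minimax regret with a known optimum $B$ is $(\frac18+o(1))\ln B$ for every $N\ge2$.
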